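# Mazur and Dunford–Pettis theorems in set-valued integration: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable Banach space. We prove that every $L^1$-bounded sequence of multifunctions with closed bounded convex values in $E$ has forward convex combinations which converge almost everywhere in the sense of Mosco, possibly to the empty set. They can be chosen so that, at almost every point, they either converge in the linear topology or satisfy one of two explicit obstructions. We deduce necessary and sufficient conditions for weak convergence and for relative sequential weak compactness, the test functions being the elements of the dual of $L^1_E(\mu)$. For weakly compact values, the sufficient conditions of Castaing and Saadoune turn out to be necessary.

*Mathematics Subject Classification.* 28B20, 46E30, 46B50, 60D05.

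*Key words and phrases.* Biting lemma, convex block, linear topology, Mosco convergence, multifunction, tightness, weak compactness.

## 1. Introduction

Let $E$ be a separable Banach space and $(\Omega,\mathcal F,\mu)$ a complete probability space. Call $(\tilde u_n)$ a *convex block* of $(u_n)$ if $\tilde u_n\in co\{u_m:m\ge n\}$ for all $n$. By the theorem of Ülger [20] and Diestel–Ruess–Schachermayer [10], a subset of $L^1_E(\mu)$ is relatively weakly compact if and only if it is uniformly integrable and each of its sequences has a convex block converging weakly almost everywhere.

Castaing and Saadoune [7] obtained sufficient conditions of this kind for multifunctions with convex weakly compact values. Their Dunford–Pettis theorem [7, Theorem 3.4] extracts a weakly convergent subsequence from a uniformly integrable sequence under either of two hypotheses. The first is a pointwise weak compactness condition on convex blocks, which they later relax to tightness. The second requires that $E^*$ be separable, that $E$ have the Radon–Nikodym property, and that the integrals of suitable blocks lie in weakly compact sets. The proofs rest on almost everywhere convergence of convex blocks in the linear topology $\tau_L$. Under tightness alone, the support functions are shown to converge in measure [7, Theorem 5.1]. The related results of [1, 2, 6, 8] also assume compactness, tightness or a geometric property of $E$. We know of no converse in this literature.

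Here we remove these hypotheses and allow arbitrary closed bounded convex values. In Section 3 we show that a sequence of closed convex random sets, bounded or not, has an almost everywhere Mosco convergent convex block as soon as its distances to the origin are bounded in $L^1$. The limit may be empty (Theorem 3.1). In Section 4 we prove a dichotomy for bounded measurable integrands (Theorem 4.1) and derive a trichotomy for every bounded sequence in $\mathcal L^1_{cbc(E)}(\mu)$ (Theorem 4.2). Section 5 contains the main results, in which weak convergence is tested against the whole dual of $L^1_E(\mu)$.

- A sequence in $\mathcal L^1_{cbc(E)}(\mu)$ converges weakly to $X$ if and only if it is uniformly integrable and every subsequence has a convex block $\tau_L$-converging a.e. to $X$ (Theorem 5.2).
- A subset of $\mathcal L^1_{cbc(E)}(\mu)$ is relatively sequentially weakly compact if and only if it is uniformly integrable and each of its sequences has an a.e. $\tau_L$-convergent convex block (Theorem 5.3).
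- For weakly compact values, condition (a) of [7, Theorem 3.4] and the tightness condition $(T_a)$ of [7] are necessary, and in [7, Theorem 5.1] the convergence can be taken almost everywhere in $\tau_L$ (Theorem 5.4).

Section 6 gives a biting lemma, a Fatou lemma and examples.

For single-valued functions these results go back to Mazur's lemma, to [10, 20], and to Talagrand's parametrized version [19] of Rosenthal's theorem [17]. Those theorems do not apply directly to sets. A support function is only lower semicontinuous on the dual ball, and a random set need not be separably valued for the Hausdorff distance. We do borrow Talagrand's method of stabilizing local suprema under convex combinations and then building a tree of open sets. Randrianantoanina [15] has used that method on a noncompact Polish space of operators. Stabilizing a set of oscillation points is an idea from the circle of [17, 5].

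## 2. Notations and terminology

The space $E$ is real and separable. We write $B^*$ for the unit ball of $E^*$ with its compact metrizable weak\* topology. The nonempty closed convex subsets of $E$ form $cc(E)$. The bounded ones form $cbc(E)$, and the weakly compact ones form $cwk(E)$. Put
$$\delta^*(x^*,C)=\sup_{x\in C}\langle x^*,x\rangle,\qquad |C|=\sup_{x\in C}\|x\|,\qquad \delta^*(x^*,\emptyset)=-\infty .$$
A convex combination of sets means the closure of the Minkowski combination. With this convention $\delta^*(x^*,\cdot)$ is affine and $d(x,\cdot)$ is convex.

For a sequence $(C_n)$, let $s\text{-}li\,C_n$ be the set of norm limits of sequences $x_n\in C_n$. Let $w\text{-}ls\,C_n$ be the set of weak limits of sequences $x_k\in C_{n_k}$ with $n_k\uparrow\infty$. Put
$$\operatorname{core}(C_n)=\bigcap_n\overline{co}\bigcup_{m\ge n}C_m .$$
Then $s\text{-}li\,C_n\subset w\text{-}ls\,C_n\subset\operatorname{core}(C_n)$, and *Mosco convergence* means that the first two sets agree. Passing to a convex block enlarges $s\text{-}li$ and shrinks the core. In any Banach space, the Hahn–Banach theorem gives
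$$x\in\operatorname{core}(C_n)\iff \langle x^*,x\rangle\le\limsup_n\delta^*(x^*,C_n)\ \text{ for all }x^*. \tag{2.1}$$

A sequence in $cbc(E)$ converges *scalarly* to $C\in cbc(E)$ if the support functions converge pointwise on $E^*$. It converges in the *linear topology* $\tau_L$ [3] if also $d(x,C_n)\to d(x,C)$ for all $x$. Since $d(x,C)=\sup_{x^*\in B^*}[\langle x^*,x\rangle-\delta^*(x^*,C)]$, this amounts to scalar convergence together with $C\subset s\text{-}li\,C_n$. Hence $\tau_L$-convergence passes to convex blocks.

We use the following facts from [9, Chapter III]. If $Z$ is Polish, a set in $\mathcal F\otimes\mathcal B(Z)$ has a measurable projection on $\Omega$ and a measurable selection over that projection. A closed-valued multifunction is measurable if and only if its graph is. It then has a *Castaing representation*, that is, a pointwise dense sequence of measurable selections, on the set where it is nonempty. In particular, for $X$ with values in $E$, the function $(\omega,x^*)\mapsto\delta^*(x^*,X(\omega))$ is measurable on $\Omega\times B^*$.

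The space $\mathcal L^1_{cbc(E)}(\mu)$ consists of the measurable $X:\Omega\to cbc(E)$ with $|X|$ integrable, and $\mathcal L^1_{cwk(E)}(\mu)$ is defined likewise. A family is *bounded*, or *uniformly integrable*, if the functions $|X|$ are so in $L^1$. Uniform integrability includes boundedness.

Let $\mathcal T$ be the set of measurable maps $h:\Omega\to B^*$. These represent the unit ball of $L^1_E(\mu)^*$. We say that $X_n\to X$ *weakly* if
$$\int\delta^*(h,X_n)\,d\mu\to\int\delta^*(h,X)\,d\mu\qquad\text{for all }h\in\mathcal T .$$
If the closed convex set $\mathcal S^1_X$ of integrable selections is nonempty, it determines $X$ a.e., and [11]
$$\sup_{u\in\mathcal S^1_X}\int\langle h,u\rangle\,d\mu=\int\delta^*(h,X)\,d\mu\qquad(h\in\mathcal T). \tag{2.2}$$
So weak limits are unique.

Two facts about a bounded sequence $(f_n)$ in $L^1_{\mathbb R}(\mu)$ will be needed.

- It has a convex block converging a.e. to an integrable function. This follows from Komlós' theorem [14].
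- By the biting lemma (see [7, Section 2]), there are a subsequence $(f'_n)$ and increasing sets $A_p$ with $\mu(A_p)\to1$ such that $(1_{A_p}f'_n)_n$ is uniformly integrable for each $p$.

Unless we say otherwise, the weights of a convex block do not depend on $\omega$. Let $\Lambda$ be the set of sequences $a=(a_n)$, where $a_n$ is a finitely supported probability on $\{n,n+1,\dots\}$. For a finitely supported probability $c$, write $X_c=\sum_ic(i)X_i$, and similarly for functions. Write $b\preceq a$ if $b_n\in co\{a_m:m\ge n\}$ for all large $n$. This relation is transitive.

**Lemma 2.1.** (i) *Every sequence $a^1\succeq a^2\succeq\cdots$ has a lower bound in $\Lambda$.*

(ii) *Suppose that measurable functions $\varphi^a_j:\Omega\to[-\infty,\infty]$, $j\ge1$, are attached to each $a\preceq a^0$, with $\varphi_j^b\le\varphi^a_j$ a.e. whenever $b\preceq a$. Then there is $a\preceq a^0$ such that $\varphi^b_j=\varphi^a_j$ a.e. for all $b\preceq a$ and all $j$.*

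*Proof.* (i) Take $b_n=a^n_{m_n}$, with $m_n\ge n$ so large that $b_n\in co\{a^j_m:m\ge n\}$ for all $j\le n$.

(ii) Put $\rho(a)=\sum_j2^{-j}\int\arctan\varphi_j^a\,d\mu$. Choose $a^{n}\preceq a^{n-1}$ with $\rho(a^{n})\le\inf_{b\preceq a^{n-1}}\rho(b)+1/n$, and let $a$ be a lower bound of this sequence. If $b\preceq a$, then $\rho(b)\le\rho(a)\le\rho(a^{n})\le\rho(b)+1/n$ for all $n$. Thus $\rho(b)=\rho(a)$, which gives the claim. □

## 3. Mosco convergence without compactness

**Theorem 3.1.** *Let $X_n:\Omega\to cc(E)$ be measurable, with $\sup_n\int d(0,X_n)\,d\mu<\infty$. There are a convex block $(Y_n)$ of $(X_n)$ and a measurable multifunction $X$ with closed convex, possibly empty, values such that*
$$s\text{-}li\,Y_n(\omega)=\operatorname{core}(Y_n(\omega))=X(\omega)\quad a.e. \tag{3.1}$$
*In particular $(Y_n)$ and all its convex blocks Mosco converge a.e. to $X$.*

*Proof.* *Step 1.* Some convex block of $(d(0,X_n))$ converges a.e. Replacing $(X_n)$ by the block with the same weights, we may assume that $\theta=\sup_nd(0,X_n)$ is finite a.e.

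For $a\in\Lambda$ put $R^a(\omega)=\operatorname{core}(X_{a_n}(\omega))$. This multifunction has closed values and a measurable graph, and $R^b\subset R^a$ for $b\preceq a$. Let $(V_j)$ be a countable base of $E$. Apply Lemma 2.1(ii) to the indicators of the sets $\{\omega:R^a(\omega)\cap V_j\neq\emptyset\}$. We obtain $a$ such that, with $X=R^a$,
$$R^b=X\ \text{ a.e.}\qquad\text{for all }b\preceq a. \tag{3.2}$$

*Step 2.* Let $u$ be a measurable selection of $X$ on $\Omega_0=\{X\ne\emptyset\}$, let $k\in\mathbb N$, and put $A=\Omega_0\cap\{\theta+\|u\|\le k\}$. We claim that every $b\preceq a$ admits $c\preceq b$ with $d(u,X_{c_n})\to0$ a.e. on $A$.

Let $S_n\subset L^1_E(A)$ be the set of integrable selections of $X_{b_n}$ on $A$. It is nonempty because $\theta\le k$ on $A$. Suppose that $u\notin\operatorname{core}(S_n)$. By (2.1) and (2.2), some $h\in\mathcal T$ satisfies
$$\limsup_n\int_A\delta^*(h,X_{b_n})\,d\mu<\int_A\langle h,u\rangle\,d\mu .$$
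The integrands on the left are at least $-k$, so for large $n$ they form a bounded sequence in $L^1(A)$. Hence there is $c\preceq b$ such that $\delta^*(h,X_{c_n})$ converges a.e. on $A$ to some $\phi$. Fatou's lemma gives $\int_A\phi<\int_A\langle h,u\rangle$. But $u\in R^c$ a.e. on $A$ by (3.2), so $\langle h,u\rangle\le\phi$ a.e. on $A$ by (2.1). This is a contradiction.

Thus $u\in\operatorname{core}(S_n)$. We can therefore choose $c_n\in co\{b_m:m\ge n\}$ with $\int_Ad(u,X_{c_n})\,d\mu\le2^{-n}$, and the claim follows.

*Step 3.* Let $(u_j)$ be a Castaing representation of $X$ on $\Omega_0$. Apply Step 2 successively to all pairs $(u_j,k)$, and take a lower bound $b$ by Lemma 2.1(i). Put $Y_n=X_{b_n}$. Since $d(x,\cdot)$ is convex, $d(u_j,Y_n)\to0$ a.e. on $\Omega_0$ for every $j$. As $s\text{-}li\,Y_n$ is closed, we get $X\subset s\text{-}li\,Y_n\subset R^b=X$ a.e. □

## 4. A trichotomy for bounded sequences in $\mathcal L^1_{cbc(E)}(\mu)$

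Let $r<s$. A sequence $(f_n)$ of real functions on a set $P$ is *eventually $(r,s)$-independent* if there is $k_0$ with the following property. For every $I\subset\mathbb N$, some $p\in P$ satisfies, for all $n\ge k_0$,
$$f_n(p)>s\ \text{ if }n\in I,\qquad f_n(p)<r\ \text{ if }n\notin I .$$
No convex block of such a sequence converges pointwise. To see this, select terms of the block with disjoint supports, and let $I$ be the union of every second support.

The next result requires neither compactness of $P$ nor continuity in $p$.

**Theorem 4.1.** *Let $P$ be a Polish space. Let $g_n:\Omega\times P\to\mathbb R$ be $\mathcal F\otimes\mathcal B(P)$-measurable, with $\theta(\omega)=\sup_{n,p}|g_n(\omega,p)|<\infty$ a.e. There is a convex block $(\tilde g_n)$ such that, for almost every $\omega$, the following holds for all $r<s$. If*
$$\liminf_n\tilde g_n(\omega,p)<r<s<\limsup_n\tilde g_n(\omega,p)$$
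*for some $p\in P$, then $(\tilde g_n(\omega,\cdot))$ is eventually $(r,s)$-independent.*

*Proof.* The function $\theta$ is measurable by projection, and we may assume that it is finite everywhere.

*Step 1. Reduction to continuous functions.* Countably many sets of $\mathcal F$ suffice to make all the $g_n$ measurable. So there are a measurable $\pi:\Omega\to\{0,1\}^{\mathbb N}$ and Borel functions $G_n$ on $Z=\{0,1\}^{\mathbb N}\times P$ with $g_n(\omega,p)=G_n(\pi(\omega),p)$.

A Borel map from a Polish space to $\mathbb R^{\mathbb N}$ is continuous for some finer Polish topology with the same Borel sets [12, Theorem 13.11]. Give $Z$ such a topology for the map $(G_n)_n$. Fix a complete compatible metric and a countable base $(V_j)$. The sets $Z_\omega=\{\pi(\omega)\}\times P$ are closed, and $\omega\mapsto Z_\omega$ has a measurable graph.

*Step 2. The oscillation sets.* Enumerate the pairs of rationals $r_i<s_i$. For $a\in\Lambda$ consider the Borel sets
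$$D^a_i=\{z\in Z:\ \liminf_nG_{a_n}(z)<r_i,\ \ \limsup_nG_{a_n}(z)>s_i\}.$$
We have $D_i^b\subset D^a_i$ for $b\preceq a$. Apply Lemma 2.1(ii) to the indicators of $\{\omega:Z_\omega\cap D^a_i\cap V_j\ne\emptyset\}$, and call the resulting element $a^1$. Put
$$K_i(\omega)=\overline{Z_\omega\cap D^{a^1}_i}\subset Z_\omega,\qquad \Omega_{ij}=\{\omega:K_i(\omega)\cap V_j\ne\emptyset\}.$$
The sets $\Omega_{ij}$ are measurable, hence so are the multifunctions $K_i$. For every $b\preceq a^1$,
$$K_i(\omega)\cap V_j\cap D^b_i\ne\emptyset\quad\text{for a.e. }\omega\in\Omega_{ij}. \tag{4.1}$$

*Step 3. The local suprema.* For a finitely supported probability $c$ put
$$\Phi^\pm_{ij}(c)(\omega)=\sup\{\pm G_c(z):z\in K_i(\omega)\cap V_j\}\qquad(\omega\in\Omega_{ij}),$$
and $\Phi^\pm_{ij}(c)=0$ off $\Omega_{ij}$. These functions are measurable in $\omega$, convex in $c$, and bounded in modulus by $\theta$. By convexity, $\limsup_n\Phi^\pm_{ij}(a_n)$ does not increase when $a$ is replaced by $b\preceq a$. Lemma 2.1(ii) gives $a\preceq a^1$ and functions $\phi_{ij}^\pm$ such that
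$$\limsup_n\Phi^\pm_{ij}(b_n)=\phi^\pm_{ij}\ \text{ a.e.}\qquad\text{for all }b\preceq a. \tag{4.2}$$
By (4.1), $\phi^+_{ij}>s_i$ and $\phi^-_{ij}>-r_i$ a.e. on $\Omega_{ij}$.

We claim that $\Phi^\pm_{ij}(a_n)\to\phi^\pm_{ij}$ in measure. Drop the indices and put $\psi_n=(\Phi(a_n)-\phi)/(1+\theta)$. Then $|\psi_n|\le2$ and $\limsup_n\psi_n=0$ a.e., so $\int\psi_n^+\to0$. If $\int|\psi_n|$ does not tend to $0$, there is $\varepsilon>0$ with $\int\psi_n\le-\varepsilon$ along a subsequence. A convex block of this subsequence converges a.e. to some $\psi$ with $\int\psi\le-\varepsilon$. The same weights, applied to the $a_n$, give $b\preceq a$ with
$$\limsup_n\Phi(b_n)\le\phi+(1+\theta)\psi\quad a.e.$$
This contradicts (4.2) and proves the claim. Consequently the sets
$$T_{ijn}=\Omega_{ij}\cap\{\Phi^+_{ij}(a_n)>s_i\}\cap\{\Phi^-_{ij}(a_n)>-r_i\}$$
satisfy $\mu(\Omega_{ij}\setminus T_{ijn})\to0$ as $n\to\infty$.

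*Step 4. Choice of a subsequence.* Let $S(i,j,n,k,m)$ be the union of the sets $\Omega_{ij'}\cap\Omega_{ij''}$ over all $j',j''\le m$ such that

- $V_{j'}$ and $V_{j''}$ have diameter at most $1/k$, and their closures lie in $V_j$;
- $G_{a_n}>s_i$ on $V_{j'}$ and $G_{a_n}<r_i$ on $V_{j''}$.

This set increases with $m$. By continuity of $G_{a_n}$, we have $T_{ijn}\subset\bigcup_mS(i,j,n,k,m)$ for every $k$. Start with $n_0=0$ and $m_1=1$. At stage $k$ choose first $n_k>n_{k-1}$, and then $m_{k+1}>m_k$, so that
$$N_k=\bigcup_{i\le k,\ j\le m_k}\big[\Omega_{ij}\setminus S(i,j,n_k,k,m_{k+1})\big]$$
has measure at most $2^{-k}$. Put $\tilde g_k=g_{a_{n_k}}$. Almost every $\omega$ lies in only finitely many $N_k$.

*Step 5. Independence.* Fix such an $\omega$, and let $p,r,s$ be as in the statement. Choose $i$ with
$$\liminf_k\tilde g_k(\omega,p)<r_i<r<s<s_i<\limsup_k\tilde g_k(\omega,p).$$
Then $(\pi(\omega),p)\in D_i^{a^1}$, so $\omega\in\Omega_{ij}$ for some $j$. Take $k_0\ge i$ such that $m_{k_0}\ge j$ and $\omega\notin N_k$ for all $k\ge k_0$.

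Given $I\subset\mathbb N$, put $j_{k_0}=j$. Suppose that $j_k\le m_k$ and $\omega\in\Omega_{ij_k}$. Then $\omega\in S(i,j_k,n_k,k,m_{k+1})$, which provides indices $j',j''$. Let $j_{k+1}=j'$ if $k\in I$, and $j_{k+1}=j''$ otherwise.

The sets $V_{j_k}$ all meet the closed set $Z_\omega$. Their diameters tend to $0$, and $\overline{V_{j_{k+1}}}\subset V_{j_k}$. By completeness they have a common point $(\pi(\omega),p_I)\in Z_\omega$. For $k\ge k_0$ we get $\tilde g_k(\omega,p_I)>s$ if $k\in I$, and $\tilde g_k(\omega,p_I)<r$ otherwise. □

We now combine the two preceding theorems.

**Theorem 4.2.** *Let $(X_n)$ be a bounded sequence in $\mathcal L^1_{cbc(E)}(\mu)$. There are a convex block $(Y_n)$ and a measurable multifunction $X$ satisfying (3.1) such that, for almost every $\omega$, $\sup_n|Y_n(\omega)|<\infty$ and exactly one of the following holds.*

(I) *$X(\omega)\in cbc(E)$ and $Y_n(\omega)\to X(\omega)$ in $\tau_L$.*

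(II) *The functions $\delta^*(\cdot,Y_n(\omega))$ converge pointwise on $E^*$ to a function which is not weak\* lower semicontinuous.*

(III) *These functions are eventually $(r,s)$-independent on $B^*$ for some $r<s$.*

*In cases (II) and (III), no convex block of $(Y_n(\omega))$, whatever its weights, converges scalarly to an element of $cbc(E)$. The set $A$ where (I) fails is measurable, and some $h\in\mathcal T$ vanishing off $A$ satisfies*
$$\liminf_n\delta^*(h,Y_{2n})>\delta^*(h,X)\quad\text{a.e. on }A. \tag{4.3}$$

*Proof.* After a first convex block we may assume that $\sup_n|X_n|<\infty$ a.e. Apply Theorem 3.1, and then apply Theorem 4.1 with $P=B^*$ to the support functions of the resulting block. We obtain $(Y_n)$ such that, for a.e. $\omega$, (3.1) holds and either (III) holds or the support functions converge pointwise to a finite sublinear function $\sigma$.

If $\sigma$ is weak\* lower semicontinuous, it is the support function of the nonempty set $\{x:\langle\cdot,x\rangle\le\sigma\}$. By (2.1) and (3.1) this set is $X(\omega)=s\text{-}li\,Y_n(\omega)$, so (I) holds. Otherwise (II) holds. The three cases exclude each other. The assertion on blocks is clear in case (II), and was noted above in case (III).

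By (3.1), $\delta^*(x^*,X(\omega))\le\liminf_n\delta^*(x^*,Y_n(\omega))$ for all $x^*$. In case (II) this inequality is strict at some $x^*\in B^*$. In case (III), take for $I$ the even integers. The corresponding $x^*$ satisfies
$$\delta^*(x^*,X(\omega))\le r<s\le\liminf_n\delta^*(x^*,Y_{2n}(\omega)).$$
So, up to a null set, $A$ is the projection of the measurable set
$$\{(\omega,x^*)\in\Omega\times B^*:\ \liminf_n\delta^*(x^*,Y_{2n}(\omega))>\delta^*(x^*,X(\omega))\}.$$
A measurable selection of this set gives $h$. □

## 5. Mazur convergence and weak compactness

**Lemma 5.1.** *Let $(X_n)$ be a sequence in $\mathcal L^1_{cbc(E)}(\mu)$.*

(i) *If it is bounded and $\tau_L$-converges a.e. to a $cbc(E)$-valued $X$, then $X\in\mathcal L^1_{cbc(E)}(\mu)$. If it is also uniformly integrable, then $X_n\to X$ weakly.*

(ii) *If it converges weakly, it is uniformly integrable.*

*Proof.* (i) The functions $d(x,X)$ are measurable, and $|X|\le\liminf_n|X_n|$. Also $\delta^*(h,X_n)\to\delta^*(h,X)$ a.e. for each $h\in\mathcal T$. Apply Fatou's lemma and Vitali's theorem.

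(ii) Choose $u_n\in\mathcal S^1_{X_n}$ with $\|u_n\|\ge|X_n|-1$. For $h\in\mathcal T$, the integrals of $\delta^*(\pm h,X_n)$ over each measurable set converge. By the Vitali–Hahn–Saks theorem these functions are uniformly integrable. Since
$$-\delta^*(-h,X_n)\le\langle h,u_n\rangle\le\delta^*(h,X_n),$$
so is $(\langle h,u_n\rangle)$. In particular $(u_n)$ is weakly bounded, hence bounded, in $L^1_E(\mu)$.

If $(u_n)$ were not uniformly integrable, there would be disjoint sets $A_k$ and indices $n_k$ with $\inf_k\int_{A_k}\|u_{n_k}\|\,d\mu>0$. Choosing $h\in\mathcal T$ with $\langle h,u_{n_k}\rangle=\|u_{n_k}\|$ on each $A_k$ gives a contradiction. □

Here is Mazur's lemma for random sets.

**Theorem 5.2.** *Let $X_n,X\in\mathcal L^1_{cbc(E)}(\mu)$. Then $X_n\to X$ weakly if and only if $(X_n)$ is uniformly integrable and every subsequence has a convex block which $\tau_L$-converges a.e. to $X$.*

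*Proof.* Assume the latter conditions and fix $h\in\mathcal T$. The sequence $\int\delta^*(h,X_n)\,d\mu$ is bounded. By Lemma 5.1(i), each of its cluster values equals $\int\delta^*(h,X)\,d\mu$.

Conversely, let $X_n\to X$ weakly. Uniform integrability follows from Lemma 5.1(ii). Apply Theorem 4.2 to a given subsequence, and denote the Mosco limit of the block $(Y_n)$ by $X'$. The block still converges weakly to $X$.

By (2.1) and (2.2), every $u\in\mathcal S^1_X$ lies in $\operatorname{core}(\mathcal S^1_{Y_n})$. So, for each $n$, $u$ is an $L^1$-limit of selections of $\overline{co}\bigcup_{m\ge n}Y_m$, and hence $u\in X'$ a.e. Thus $X\subset X'$ a.e.

Take $A$ and $h$ from Theorem 4.2. If $\mu(A)>0$, then (4.3) and Fatou's lemma for uniformly integrable sequences give
$$\int_A\delta^*(h,X)\,d\mu=\lim_n\int_A\delta^*(h,Y_{2n})\,d\mu\ge\int_A\liminf_n\delta^*(h,Y_{2n})\,d\mu>\int_A\delta^*(h,X)\,d\mu,$$
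which is absurd. So $Y_n\to X'$ a.e. in $\tau_L$. By Lemma 5.1(i) and uniqueness of weak limits, $X'=X$ a.e. □

We come to the Dunford–Pettis theorem.

**Theorem 5.3.** *For $\mathcal H\subset\mathcal L^1_{cbc(E)}(\mu)$ the following are equivalent.*

(a) *Every sequence in $\mathcal H$ has a subsequence converging weakly in $\mathcal L^1_{cbc(E)}(\mu)$.*

(b) *$\mathcal H$ is uniformly integrable, and every sequence in $\mathcal H$ has a convex block $\tau_L$-converging a.e. to an element of $\mathcal L^1_{cbc(E)}(\mu)$.*

(c) *$\mathcal H$ is uniformly integrable, and every sequence in $\mathcal H$ has a convex block $(Y_n)$ with the following property. For each convex block $(Z_n)$ of $(Y_n)$ and almost every $\omega$, some convex block of $(Z_n(\omega))$, with weights that may depend on $\omega$, converges scalarly to an element of $cbc(E)$.*

*Proof.* A set is uniformly integrable if each of its sequences has a uniformly integrable subsequence. So (a)⇒(b) follows from Theorem 5.2. The implication (b)⇒(c) is trivial. For (c)⇒(b), apply Theorem 4.2 to $(Y_n)$. Cases (II) and (III) can then occur only on a null set, and Lemma 5.1(i) applies.

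It remains to prove (b)⇒(a). Let $(X_n)$ be a sequence in $\mathcal H$, and put $I_n(h)=\int\delta^*(h,X_n)\,d\mu$.

*Step 1.* Let $\mathcal F_0$ be generated by the null sets and by Castaing representations of the $X_n$. The space $F=L^1_E(\Omega,\mathcal F_0,\mu)$ is separable. For an $\mathcal F_0$-measurable multifunction $Y$, put $\Sigma(Y)=\mathcal S^1_Y\cap F$. For infinite $M\subset\mathbb N$, let $U_M$ be the core in $F$ of $(\Sigma(X_n))_{n\in M}$. It is closed, and $U_{M'}\subset U_M$ when $M'\setminus M$ is finite.

Let $(W_k)$ be a countable base of $F$, and put $M_0=\mathbb N$. Choose an infinite $M_k\subset M_{k-1}$ with $U_{M_k}\cap W_k=\emptyset$ if this is possible. Otherwise put $M_k=M_{k-1}$. Let $M$ be an infinite set with $M\setminus M_k$ finite for all $k$.

If an infinite $M'\subset M$ has $U_{M'}\cap W_k=\emptyset$, then the choice was possible at stage $k$, so $U_M\cap W_k=\emptyset$. Hence $U_{M'}=U_M$ for every infinite $M'\subset M$. Applying (2.1) and (2.2) along all these $M'$ gives
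$$\int\langle h,u\rangle\,d\mu\le\liminf_{n\in M}I_n(h)\qquad\text{for }u\in U_M\text{ and }\mathcal F_0\text{-measurable }h\in\mathcal T. \tag{5.1}$$

*Step 2.* Let $M'\subset M$ be infinite. By (b), some convex block of $(X_n)_{n\in M'}$ has an a.e. $\tau_L$-limit $Y$, which is $\mathcal F_0$-measurable. By Lemma 5.1(i),
$$\liminf_{n\in M'}I_n(h)\le\int\delta^*(h,Y)\,d\mu\le\limsup_{n\in M'}I_n(h)\qquad\text{for all }h\in\mathcal T. \tag{5.2}$$
The right inequality gives $\Sigma(Y)\subset U_{M'}=U_M$. The left one, with (5.1) and the Hahn–Banach theorem, gives $U_M\subset\Sigma(Y)$. Thus $Y$ is determined a.e. by $U_M$ and does not depend on $M'$.

Now fix any $h\in\mathcal T$. By (5.2), every cluster value of the bounded sequence $(I_n(h))_{n\in M}$ equals $\int\delta^*(h,Y)\,d\mu$. So $(X_n)_{n\in M}$ converges weakly to $Y$. □

We return to the weakly compact values of [7]. A sequence $(X_n)$ is *tight* if, for each $\varepsilon>0$, there is a measurable $\Gamma_\varepsilon:\Omega\to cwk(E)$ with $\sup_n\mu(X_n\not\subset\Gamma_\varepsilon)\le\varepsilon$. A closed convex set is *ball-wc* if its intersections with closed balls are weakly compact. Put $\mathcal S^1_{\mathcal H}=\bigcup_{X\in\mathcal H}\mathcal S^1_X$.

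**Theorem 5.4.** *For a bounded set $\mathcal H\subset\mathcal L^1_{cwk(E)}(\mu)$ the following are equivalent.*

(a) *Every sequence in $\mathcal H$ has a convex block $\tau_L$-converging a.e. to an element of $\mathcal L^1_{cwk(E)}(\mu)$.*

(b) *Every sequence in $\mathcal H$ has a convex block $(Y_n)$ with $\overline{co}\bigcup_nY_n(\omega)$ weakly compact a.e.*

(c) *The same as (b), with "ball-wc" in place of "weakly compact".*

(d) *Every sequence in $\mathcal H$ has a tight convex block.*

(e) *Every sequence in $\mathcal S^1_{\mathcal H}$ has a convex block converging weakly in $E$ almost everywhere.*

*Moreover, $\mathcal H$ is relatively sequentially weakly compact in $\mathcal L^1_{cwk(E)}(\mu)$ if and only if it is uniformly integrable and satisfies these conditions. This happens if and only if $\mathcal S^1_{\mathcal H}$ is relatively weakly compact in $L^1_E(\mu)$.*

*Proof.* (a)⇒(b). Let $C_n\to C$ scalarly, all these sets being in $cwk(E)$. The union of the $C_n$ is bounded, by the Banach–Steinhaus theorem. Let $x^{**}$ belong to its weak\* closure in $E^{**}$ but to no $C_n$. Then $x^{**}$ is in the weak\* closure of every tail, so $\langle x^{**},\cdot\rangle\le\delta^*(\cdot,C)$ and $x^{**}\in C$. Thus the union is relatively weakly compact. Its closed convex hull is weakly compact by the Krein–Šmulian theorem.

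(b)⇒(c) is trivial. For (c)⇒(d), intersect $\overline{co}\bigcup_nY_n(\omega)$ with the ball of radius $t+|Y_1(\omega)|$ centred at $0$. Markov's inequality gives tightness on taking $t$ large.

(d)⇒(e). Let $u_n\in\mathcal S^1_{X_n}$ with $X_n\in\mathcal H$. The weights of a tight block of $(X_n)$ give a bounded tight block of $(u_n)$. A bounded tight sequence in $L^1_E(\mu)$ has an a.e. convergent convex block [4, Theorem 2.8]; see also [7, Section 5].

(e)⇒(a). Let $(X_n)$ be a sequence in $\mathcal H$. Pass to a subsequence and take sets $A_p$ from the biting lemma applied to $(|X_n|)$. By the theorem of [10] quoted in the introduction and the Krein–Šmulian theorem,
$$W_p=\overline{co}\,\Big\{1_{A_p}u:u\in\bigcup_n\mathcal S^1_{X_n}\Big\}$$
is weakly compact in $L^1_E(\mu)$. So every sequence in $W_p$ has a convex block converging a.e. in norm.

Take $Y_n,X,A,h$ from Theorem 4.2. By (2.2) and the Hahn–Banach theorem, $1_{A_p}\mathcal S^1_{Y_n}\subset W_p$. Choose $v_n\in\mathcal S^1_{Y_{2n}}$ with $\langle h,v_n\rangle\ge\delta^*(h,Y_{2n})-1/n$. A convex block of $(v_n)$ converges a.e. on $A_p$ to some $v$. Almost everywhere on $A_p$,
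$$v\in\operatorname{core}(Y_n)=X\qquad\text{and}\qquad\langle h,v\rangle\ge\liminf_n\delta^*(h,Y_{2n}).$$
By (4.3), $\mu(A\cap A_p)=0$ for all $p$. Hence $Y_n\to X$ a.e. in $\tau_L$. Lemma 5.1(i) shows that $X\in\mathcal L^1_{cbc(E)}(\mu)$ and that $1_{A_p}Y_n\to1_{A_p}X$ weakly. As before, it follows that $1_{A_p}\mathcal S^1_X\subset W_p$.

That $X$ has weakly compact values is now a result of Klei [13], and we include an argument. A set $C\in cbc(E)$ fails to be weakly compact exactly when there are $t>0$, points $x_n\in C$ and a weak\* null sequence $(x_m^*)$ in $B^*$ with
$$\langle x^*_m,x_n\rangle>t\qquad(m\le n). \tag{5.3}$$
Indeed, (5.3) leaves $(x_n)$ without a weak cluster point. Conversely, if $C$ is not weakly compact, take $x^{**}\notin E$ in its weak\* closure. Then $x^{**}$ is discontinuous on $B^*$, so $\langle x^{**},x_m^*\rangle>t$ for some $t>0$ and some weak\* null sequence in $B^*$. Approximating $x^{**}$ by points of $C$ gives (5.3).

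By projection and selection, the set $A'$ where $X(\omega)$ is not weakly compact is measurable, and $t,x_n,x_m^*$ can be chosen measurably on it. A convex block of the selections $x_n$ converges a.e. on $A'\cap A_p$, whereas (5.3) forbids its convergence at any point of $A'$. So $\mu(A')=0$, and (a) holds.

We turn to the last assertions. Relative sequential weak compactness in $\mathcal L^1_{cwk(E)}(\mu)$ implies uniform integrability and (a), by Theorem 5.2. Conversely, under these conditions Theorem 5.3 provides weakly convergent subsequences. Their limits are $cwk(E)$-valued by (a) and Lemma 5.1(i). Finally, $\mathcal H$ is uniformly integrable exactly when $\mathcal S^1_{\mathcal H}$ is, so the last equivalence follows from (e) and [10]. □

**Remark.** Condition (c) is hypothesis (a) of [7, Theorem 3.4], and (d) is condition $(T_a)$ of [7]. The implication (d)⇒(a) strengthens [7, Theorem 5.1]: the support functions converge for all $x^*$ outside a single null set.

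## 6. Applications: biting lemma and Fatou lemma

Say that $(X_n)$ *biting weakly converges* to $X\in\mathcal L^1_{cbc(E)}(\mu)$ if there are increasing sets $A_p$ with $\mu(A_p)\to1$ such that $1_{A_p}X_n\to1_{A_p}X$ weakly for each $p$.

**Theorem 6.1.** *Let $\mathcal H\subset\mathcal L^1_{cbc(E)}(\mu)$ be bounded.*

(1) *If a sequence in $\mathcal H$ biting weakly converges to $X$, then it has a convex block $\tau_L$-converging a.e. to $X$.*

(2) *Every sequence in $\mathcal H$ has a biting weakly convergent subsequence if and only if every sequence in $\mathcal H$ has a convex block $\tau_L$-converging a.e. to an element of $\mathcal L^1_{cbc(E)}(\mu)$.*

*Proof.* For (1), apply Theorem 5.2 on $A_1,A_2,\dots$ in turn, each time to the preceding block, and use Lemma 2.1(i). This also gives one implication in (2).

For the other, take a subsequence and sets $A_p$ from the biting lemma. Theorem 5.3 and a diagonal extraction give a further subsequence converging weakly on every $A_p$. Let $X$ be the a.e. $\tau_L$-limit of one of its convex blocks. By Lemma 5.1(i), the weak limit on $A_p$ is $1_{A_p}X$. □

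**Corollary 6.2.** *Let $\psi:\Omega\times cbc(E)\to[0,\infty]$ be convex and sequentially $\tau_L$-lower semicontinuous in its second variable. Assume that $\psi(\cdot,Y(\cdot))$ is measurable for every measurable $Y$. If a bounded sequence $(X_n)$ in $\mathcal L^1_{cbc(E)}(\mu)$ biting weakly converges to $X$, then*
$$\int\psi(\omega,X(\omega))\,d\mu\le\liminf_n\int\psi(\omega,X_n(\omega))\,d\mu .$$

*Proof.* Pass to a subsequence realizing the lower limit, and take the block given by Theorem 6.1(1). Then use lower semicontinuity, Fatou's lemma and convexity. □

This applies to the gap $\psi(\omega,C)=\inf\{\|x-y\|:x\in K(\omega),\,y\in C\}$ for any measurable $K:\Omega\to cc(E)$. Indeed, the gap equals $\sup_{x^*\in B^*}[-\delta^*(x^*,C)-\delta^*(-x^*,K(\omega))]$. Compare [7, Theorems 6.2(3) and 6.3(3)].

**Comments.** (1) Case (II) occurs, with empty Mosco limit, for the constant singletons $\{e_1+\dots+e_n\}$ in $c_0$.

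(2) Case (III) can occur exactly when $E^*$ is nonseparable. If it occurs, the functionals attached to the subsets of $\{k_0,k_0+1,\dots\}$ form an uncountable norm-separated family.

Conversely, let $E^*$ be nonseparable. Stegall [18] constructs functionals $x^*_\sigma\in B^*$ for $\sigma\in\{0,1\}^{\mathbb N}$, and a bounded family of vectors $x_t$ indexed by finite binary words. They can be chosen so that $\langle x^*_\sigma,x_t\rangle$ is at distance less than $1/3$ from $1$ if $\sigma$ extends $t$, and from $0$ otherwise. The polytopes
$$C_n=co\{x_t:|t|=n,\ t_n=1\}$$
then have $(1/3,2/3)$-independent support functions. For singletons, case (III) forces $E$ to contain $\ell^1$, so sets and functions behave differently here.

(3) The bound on $d(0,X_n)$ cannot simply be dropped from Theorem 3.1. Every convex block of independent standard Cauchy variables has a subsequence of independent standard Cauchy variables. Almost surely its lower limit is empty and its upper limit is $\mathbb R$.

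(4) Separability cannot be dropped from Theorem 5.4. In $\ell^2(\{0,1\}^{\mathbb N})$, let $C_n$ be the unit ball of the closed span of $\{e_\sigma:\sigma_n=1\}$. These sets lie in one weakly compact set. But $\delta^*(e_\sigma,C_n)=\sigma_n$, so no convex block converges scalarly.

(5) If $E^*$ is separable, every $h\in\mathcal T$ is an a.e. limit of simple functions $h_p\in\mathcal T$, and
$$|\delta^*(h,X_n)-\delta^*(h_p,X_n)|\le\|h-h_p\|\,|X_n|.$$
So for uniformly integrable sequences the test functions $1_Ax^*$ suffice, which answers the question in Comment (1) of [7].

If $E^*$ is nonseparable and $\mu$ is not purely atomic, there is a bounded sequence in $L^1_E(\mu)$ which tends to $0$ against all strongly measurable test functions without being weakly null [16]. Theorem 5.2 therefore fails for that smaller class of test functions.
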